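# Sharp Sample Size and a Larger Benign Region in Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-and-sparse blind deconvolution asks for a kernel of length $k$, given its convolution with a random signal of length $m$ and sparsity rate $\theta$. Zhang, Kuo and Wright proved that, on a sub-level set of the sphere, every local minimizer of a preconditioned $\ell^4$ objective is close to a shift truncation of the kernel. We strengthen their theorem for the same objective. Up to logarithmic factors, we show that:

1. At objective level $\lambda$, $\theta k^2/\lambda+k/\lambda^2$ samples suffice, however ill-conditioned the kernel is.
2. This number is necessary for a robust benign landscape when $\lambda\gtrsim 1/(\theta k)$.
3. For a generic kernel, the benign region extends from level $k^{-1/3}$ down to $k^{-1+o(1)}$. No point of the sphere has population level below $1/(2k)$.

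Consequently, their algorithm finds a near shift truncation of a generic kernel for $\theta$ up to $k^{-o(1)}$, from $\theta^2k^3$ samples. The earlier bounds were $k^{-2/3}$ and $\theta^2k^6$, and they relied on numerical estimates.

## 1 Introduction

Many signals consist of one short pattern repeated at unknown locations, as in neural recordings and microscopy. The standard model is a cyclic convolution $y=a_0\circledast x_0$ of a short kernel $a_0\in\mathbb R^k$ with a sparse activation $x_0\in\mathbb R^m$. Shifting the two factors in opposite directions leaves $y$ unchanged. Natural formulations of the recovery problem are therefore nonconvex and have many local minimizers.

Zhang, Kuo and Wright [ZKW18] proposed to whiten the length-$k$ windows of $y$ and maximize an $\ell^4$ norm over the sphere. In the large sample limit, this amounts to maximizing $\|A^Tq\|_4^4$, where the columns of $A$ are the whitened shift truncations of $a_0$. We call this value the *level* of $q$. Their main theorem places every local optimizer of high enough level near a column of $A$. It involves the coherence $\mu$ of $A$, and the condition number $\kappa$ and least singular value $\sigma_{\min}$ of the convolution matrix.

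We keep their model, objective and algorithm, and improve the guarantee as follows. The table omits logarithms and factors of $1-\theta$.

| | [ZKW18] | This paper |
|---|---|---|
| Any kernel: samples for the region and accuracy of [ZKW18] | $\kappa^8\sigma_{\min}^{-2}k^4\min\{\mu^{-4/3},\kappa^2k^2\}$ | $\kappa^4k^2\min\{\mu^{-2/3},k\}$ |
| Generic kernel: lowest level covered | $k^{-1/3}$ | $k^{-1+o(1)}$ |
| Generic kernel: largest $\theta$ for the algorithm | $k^{-2/3}$ | $k^{-o(1)}$ |
| Generic kernel: samples for the algorithm | $\theta^2k^6$ | $\theta^2k^3$ |

The generic rates of [ZKW18] use simulated values of $\mu,\kappa,\sigma_{\min}$, whereas ours are proved. We also show that with fewer than about $\theta^2k^3$ samples, the starting point of the algorithm is itself a spurious approximate local minimizer.

### 1.1 Related Works

The closest result is [ZKW18, Theorem 2.2]. The population analysis in that paper covers a larger set than its finite sample theorem, including all levels above a multiple of $\mu\kappa^2$. For a generic kernel this is about $k^{-1/2}$. Kuo, Zhang, Lau and Wright [KZLW19] analyze a Lasso-type objective and recover the whole kernel exactly. They need $\mathrm{poly}(k)$ samples and, for a generic kernel, $\theta\lesssim k^{-3/4}$. Sun and Donoho [SD21] give a convex method that starts from a rough estimate of the kernel.

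For overcomplete $\ell^4$ problems, Ge and Ma [GM17] establish a benign super-level set when the components are independent Gaussian vectors. They use the Kac–Rice formula and restricted isometry. Qu et al. [QZL+19] treat incoherent unit norm tight frames of redundancy below three, and give a regional result for convolutional dictionaries. Our Lemma 3.1 builds on their idea of testing curvature along a column of the frame. Here the columns have very unequal norms and are all generated by the same $k$ numbers.

Sharp bounds for fourth moment tensors are known for independent samples [GR07, ACS25]. Tang et al. [TZHW26] treat independent copies of a window, and point out that a single trajectory needs a separate argument. Lemma 4.1 gives one for our model. That sample kurtosis can overfit to single data points is familiar in independent component analysis [SV03], and Theorem 2.5 quantifies this effect.

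Restricted isometry of random convolutions without whitening is due to [KMR14]. Whitening is the main obstacle, since rectangular random Toeplitz matrices become ill-conditioned as they grow [OK24]. To handle it we borrow an idea from quantitative homogenization [AS16]: increments of a monotone energy control the distance between optimizers. We combine this with Widman's hole-filling iteration [Wid71].

### 1.2 Assumptions and Notations

The activation is Bernoulli–Gaussian: $x_0(t)=\omega(t)g(t)$, with all $\omega(t)\sim\mathrm{Ber}(\theta)$ and $g(t)\sim\mathcal N(0,1)$ independent. Throughout,
$$a_0\ne0,\qquad k\ge2,\qquad n=2k-1,\qquad m\ge8k,\qquad 1/k\le\theta<1,\qquad L=\log m .$$
A *generic* kernel is uniform on $\mathbb S^{k-1}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal P_{\mathbb S}[v]=v/\|v\|$, and $\hat v$ for the unnormalized Fourier transform. The letters $C,c$ denote absolute constants that may change from line to line.

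We write $X\prec y$ if $(\mathbb E|X|^p)^{1/p}\le p^Cy$ for all $p\ge L$. This relation is preserved by products, by sums of $L^{O(1)}$ terms, and by maxima of $m^{O(1)}$ terms. By Markov's inequality, it implies $|X|\le L^Cy$ with probability at least $1-m^{-20}$.

## 2 Problem Formulation and Main Results

### 2.1 The Preconditioned Objective

Let $Y\in\mathbb R^{k\times m}$ have the cyclic length-$k$ windows $y_t$ of $y$ as its columns. Put $\xi=x_0/\sqrt\theta$, and let $\Xi\in\mathbb R^{n\times m}$ have columns $\xi_t=(\xi(t+i))_{i=1}^n$. After a cyclic relabeling of $x_0$,
$$Y=\sqrt\theta\,A_0\Xi ,$$
where the columns $b_i$ of $A_0\in\mathbb R^{k\times n}$ are the shift truncations of $a_0$. The matrix $T=A_0A_0^T$ is invertible, because a product of nonzero polynomials is nonzero. Define
$$A=T^{-1/2}A_0=[a_1,\dots,a_n],\qquad d_i=\|a_i\|^2,\qquad \mu=\max_{i\ne j}|\langle a_i,a_j\rangle| .$$
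Then $AA^T=I$. Zero columns are ignored whenever we normalize.

The problem posed in [ZKW18] is
$$\min_{q\in\mathbb S^{k-1}}\ \psi(q)=-\frac1{4m}\big\|Y^T(YY^T)^{-1/2}q\big\|_4^4 .$$
With $\gamma=3(1-\theta)/\theta$, introduce the quartic forms
$$f(q)=\gamma^{-1}\big(-4m^2\psi(q)-3\|q\|^4\big),\qquad f_\infty(q)=\|A^Tq\|_4^4 .$$
On the sphere, minimizing $\psi$ is the same as maximizing $f$. The large sample limit of $f$ is $f_\infty$, and $1/n\le f_\infty\le1$.

### 2.2 Structured Local Minima

**Definition 2.1.** Let $\mathcal R_\lambda=\{q\in\mathbb S^{k-1}:\max(f(q),f_\infty(q))\ge\lambda\}$. A point $q\in\mathbb S^{k-1}$ is a *$\delta$-approximate local minimizer* of $\psi$ if the Riemannian derivatives of $f$ satisfy
$$\|\operatorname{grad}f(q)\|\le\delta f(q),\qquad \operatorname{Hess}f(q)\preceq\delta f(q)I .$$

**Definition 2.2.** The matrix $A$ is *$(\varepsilon,\nu)$-incoherent* if
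$$\|Az\|^2\le(1+\varepsilon)\sum_id_iz_i^2+\nu\|z\|_1^2\qquad\text{for all }z\in\mathbb R^n .$$

Expanding the square shows that every $A$ is $(0,\mu)$-incoherent. Conversely, the vectors $z=e_i\pm e_j$ give $\mu\le\varepsilon+2\nu$.

**Theorem 2.3 (Main Result).** *Let $A$ be $(\varepsilon,\nu)$-incoherent with $0<\varepsilon\le1/4$, and let $\lambda\in(0,1]$ satisfy $\lambda\ge\nu/\varepsilon$. Suppose that*
$$m\ge L^C\left(\frac{\theta k^2}{(1-\theta)\varepsilon\lambda}+\frac{k}{(1-\theta)^2\varepsilon^2\lambda^2}\right).\tag{2.1}$$
*Then, with probability at least $1-m^{-10}$, for every exact or $(\varepsilon/100)$-approximate local minimizer $\bar q\in\mathcal R_\lambda$ of $\psi$ there is an index $l$ with*
$$|\langle\bar q,\mathcal P_{\mathbb S}[a_l]\rangle|\ge1-\varepsilon\qquad\text{and}\qquad\|a_l\|^4\ge\lambda/2 .$$

The theorem of [ZKW18] gives accuracy $\varepsilon=1/(C_\star\kappa^2)$ on the set $\{f_\infty\ge(2C_\star\mu\kappa^2)^{2/3}\}$, for a fixed $C_\star\ge10$. When that set is nonempty, their conclusion follows by taking $\nu=\mu$ and $\lambda=\max\{(2C_\star\mu\kappa^2)^{2/3},1/(2k)\}$. This gives the first row of the table, where $\kappa$ enters only through the requested accuracy.

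For a generic kernel, $\nu$ can be taken almost as small as $1/k$.

**Theorem 2.4 (Generic Kernels).** *For a generic kernel, with probability tending to one as $k\to\infty$, the matrix $A$ is $(\varepsilon_k,\nu_k)$-incoherent with*
$$\varepsilon_k=\exp(-\log^{1/5}k),\qquad\nu_k=k^{-1}\exp(\log^{4/5}k).$$

Thus Theorem 2.3 applies down to $\lambda=k^{-1+o(1)}$. Since $f_\infty\ge1/n$ everywhere, this exponent cannot be lowered.

### 2.3 Initialization with a Random Sample

The algorithm of [ZKW18] picks an index $t$ and starts from
$$q_{\rm init}=\mathcal P_{\mathbb S}[(YY^T)^{-1/2}y_t].$$
It descends on $\psi$ to a local minimizer $\bar q$ and outputs $\bar a=\mathcal P_{\mathbb S}[(YY^T)^{1/2}\bar q]$. The starting point also shows that (2.1) is sharp.

**Theorem 2.5 (Lower Bound).** *Let $\theta\le1/2$, $\mu\le L^{-C}$ and $L^Ck\le m\le\theta^2k^3/L^C$. With probability at least $1-m^{-10}$, the following hold.*

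*(i) The point $q=q_{\rm init}$ is a $(1/L)$-approximate local minimizer of $\psi$, and*
$$f(q)\ge\frac{\theta k^2}{6m},\qquad\max_l|\langle q,\mathcal P_{\mathbb S}[a_l]\rangle|\le\frac1L.\tag{2.2}$$

*(ii) If also $\theta k^2/m\ge L^C(\mu+(\theta k)^{-1/2})$, then an exact local minimizer of $\psi$ satisfies (2.2).*

Fix $\varepsilon$, and let $\lambda\ge L^C/(\theta k)$. Then (2.1) asks for $\theta k^2/\lambda$ samples up to logarithms, while by (i) the conclusion of Theorem 2.3 fails for $L^Ck\le m\le\theta k^2/(6\lambda)$ and $m$ large. By (ii), it fails even for exact local minimizers when $\lambda\ge L^C(\mu+(\theta k)^{-1/2})$. Generic kernels satisfy $\mu\le L^{-C}$ in this range of $m$, by Theorem 2.4.

**Corollary 2.6.** *Let $A$ be $(\varepsilon,\nu)$-incoherent with $0<\varepsilon\le1/4$. Suppose that*
$$\frac{L^C}k\le\theta\le\min\Big\{\frac12,\frac{\varepsilon}{10\nu k}\Big\},\qquad m\ge L^C\,\frac{\theta^2k^3}{\varepsilon^2}.$$
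*With probability at least $1-2m^{-10}$, every exact or $(\varepsilon/100)$-approximate local minimizer $\bar q$ with $\psi(\bar q)\le\psi(q_{\rm init})$ satisfies $|\langle\bar q,\mathcal P_{\mathbb S}[a_l]\rangle|\ge1-\varepsilon$ for some $l$.*

*For a generic kernel, take $\varepsilon=\log^{-4}k$. If $L^C/k\le\theta\le\exp(-2\log^{4/5}k)$ and $m\ge L^C\theta^2k^3$, then with probability $1-o(1)$,*
$$\min_{l,\pm}\|\bar a\pm\mathcal P_{\mathbb S}[b_l]\|\le C/\log k .$$

## 3 Function Landscape

This section is deterministic. The data enter only through
$$\Delta=\sup_{\|q\|=1}|f(q)-f_\infty(q)| .$$
Let $F$ and $F_\infty$ be the symmetric four-linear forms of $f$ and $f_\infty$. By Banach's theorem (Appendix G), $|F-F_\infty|\le\Delta$ on all quadruples of unit vectors.

We do not classify stationary points. Instead we bound a single quantity from below by incoherence and from above by curvature.

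**Lemma 3.1.** *Let $A$ be $(\varepsilon,\nu)$-incoherent, and let $q$ be a $\delta$-approximate local minimizer with $f(q)\ge0$. Put $\zeta=A^Tq$, and let $l$ maximize $d_i\zeta_i^2$. Then*
$$\frac{f_\infty(q)-\nu}{1+\varepsilon}\ \le\ d_l\zeta_l^2\ \le\ \frac{(1+\delta)(f_\infty(q)+4\Delta)}{3-2\langle q,\mathcal P_{\mathbb S}[a_l]\rangle^2}.$$

**Proof.** Write $f,f_\infty$ for the values at $q$, and $\zeta^{\circ3}$ for the entrywise cube. We have $f_\infty=\langle q,A\zeta^{\circ3}\rangle$ and $\|\zeta\|_3^6\le\|\zeta\|^2\|\zeta\|_4^4=f_\infty$. Hence
$$f_\infty^2\le\|A\zeta^{\circ3}\|^2\le(1+\varepsilon)\sum_id_i\zeta_i^6+\nu\|\zeta\|_3^6\le\big((1+\varepsilon)d_l\zeta_l^2+\nu\big)f_\infty ,$$
which is the lower bound.

For the upper bound, let $M=F(q,q,\cdot,\cdot)$ and $P_\perp=I-qq^T$. Then
$$q^TMq=f,\qquad\operatorname{grad}f=4P_\perp Mq,\qquad\operatorname{Hess}f=12P_\perp MP_\perp-4fP_\perp .$$
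The hypothesis therefore gives
$$M\preceq fqq^T+\tfrac f3P_\perp+\big(\tfrac14+\tfrac1{12}\big)\delta fI\preceq\tfrac{(1+\delta)f}3(I+2qq^T).$$
Since $\zeta_l^2a_la_l^T\preceq F_\infty(q,q,\cdot,\cdot)\preceq M+\Delta I$ and $f\le f_\infty+\Delta$,
$$\zeta_l^2a_la_l^T\preceq\tfrac13(1+\delta)(f_\infty+4\Delta)(I+2qq^T).$$
If $vv^T\preceq Q$ with $Q\succ0$, then $v^TQ^{-1}v\le1$. Here $(I+2qq^T)^{-1}=I-\frac23qq^T$, so
$$\zeta_l^2(3d_l-2\zeta_l^2)\le(1+\delta)(f_\infty+4\Delta).$$
Finally, $\zeta_l^2/d_l=\langle q,\mathcal P_{\mathbb S}[a_l]\rangle^2$. ∎

## 4 Large Sample Concentration

To bound $\Delta$, we control the fourth moments of the windows and the empirical preconditioner separately. Neither bound depends on the kernel. Note that
$$\mathbb E\langle\xi_t,\zeta\rangle^4=3\|\zeta\|^4+\gamma\|\zeta\|_4^4 .$$

**Lemma 4.1.** $\displaystyle\sup_{\|\zeta\|\le1}\Big|\|\Xi^T\zeta\|_4^4-\mathbb E\|\Xi^T\zeta\|_4^4\Big|\prec k^2+\frac{\sqrt{mk}}\theta .$

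**Proof.** See Appendix E. ∎

**Lemma 4.2.** *Suppose $\delta=\|\Xi\Xi^T/m-I\|\le1/2$. Then $B=(YY^T/\theta m)^{-1/2}T^{1/2}$ satisfies $\|B\|^2\le2$ and $\|B-I\|\le C\delta\log k$.*

**Proof.** See Appendix D. ∎

**Proposition 4.3.** *If $m\ge L^Ck$, then with probability at least $1-m^{-15}$,*
$$\|B-I\|\le L^C\sqrt{\frac km},\qquad\Delta\le\frac{L^C}{1-\theta}\Big(\frac{\theta k^2}m+\sqrt{\frac km}\Big).$$

**Proof.** Lemma A.2 with $U_t=\xi_t$ gives $\delta\prec\sqrt{k/m}$, so Lemma 4.2 gives the first bound. For a unit vector $q$, put $\zeta=A^TB^Tq$. Then $-4m^2\psi(q)=\|\Xi^T\zeta\|_4^4/m$, and
$$f(q)-f_\infty(q)=\frac1\gamma\Big(\frac{\|\Xi^T\zeta\|_4^4}m-3\|\zeta\|^4-\gamma\|\zeta\|_4^4\Big)+\frac3\gamma\big(\|\zeta\|^4-1\big)+\big(\|\zeta\|_4^4-\|A^Tq\|_4^4\big).$$
Lemma 4.1 bounds the first term. The other two are at most $C\|B-I\|/(1-\theta)$ in absolute value. ∎

## 5 Properties of a Random Kernel

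This section proves Theorem 2.4, with $k$ large. The inverse $T^{-1}$ is hard to analyze because the window has sharp edges. We replace the edges by a penalty, analyze the penalized inverse, and then show that the replacement barely changes the column norms.

### 5.1 A Softened Inverse

Scaling the kernel does not change $A$. We therefore take a kernel $a$ with independent $\mathcal N(0,1/k)$ entries on $\mathcal I=\{0,\dots,k-1\}$. We work on $\mathbb Z_N$ with $N=4k+1$, and index the columns by $|i|<k$. Then
$$b(z):=A_0z=1_{\mathcal I}(a*z),\qquad\mathbb E\|b(z)\|^2=\sum_i\beta_iz_i^2=:\|z\|_\beta^2,\qquad\beta_i=1-|i|/k .$$
Let $W$ be the Fourier multiplier $|\hat a|^2$. Then $\langle w,Ww\rangle=\|a*w\|^2$, and $T$ is the compression of $W$ to $\mathcal I$. With a large absolute constant $C_0$, put
$$\sigma=\exp(-C_0\sqrt{\log k}),\qquad\mathcal I^+=\{-k,\dots,2k-1\}.$$

**Lemma 5.1.** *With probability $1-o(1)$, $\|W\|\le C\log k$, and the following hold for all real $w$ supported on $\mathcal I^+$, all intervals $J\subset\mathcal I^+$ with $|J|\le\sigma^6k$, and all $i$.*

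*(a) $\sigma\|w\|^2\le\|a*w\|^2$.*

*(b) $\|1_Jw\|^2\le C\|a*w\|^2$ and $\|a*(1_Jw)\|^2\le C\|1_Jw\|^2$.*

*(c) $\langle b_i,w\rangle^2\le C\beta_i\log k\,\|a*w\|^2$. In particular, $d_i\le C\beta_i\log k$.*

*(d) $\beta_i\le2\|b_i\|^2+Ck^{-1}\log k$. In particular, $\beta_i\le C(d_i+1/k)\log k$.*

Let $\rho$ denote multiplication by $\operatorname{dist}(t,\mathcal I)/k$. Define
$$H_s=(W+\sigma^2+s\rho)^{-1},\qquad s_j=\sigma^{-15(j+1)},\qquad R=\lceil\log^{1/4}k\rceil .$$
The letter $K$ stands for $\exp(C\log^{3/4}k)$, with $C$ changing from line to line. It absorbs fixed powers of $s_R$, $1/\sigma$ and $\log k$.

**Lemma 5.2.** *Fix $1\le s\le s_R$ and $\Lambda\subset\mathbb Z_N\setminus\mathcal I$. There are deterministic numbers $h_i$ such that, with probability at least $1-1/\log k$, for all real $z$ and all $i$:*

*(a) $\big|\langle b(z),H_sb(z)\rangle-\sum_ih_iz_i^2\big|\le\sigma\|z\|_\beta^2+K\|z\|_1^2/k$.*

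*(b) $\|1_\Lambda H_sb_i\|^2\le\sigma^{-13}s|\Lambda|\beta_i/k+K/k$.*

Both lemmas are proved in Appendix F.

### 5.2 Proof of Theorem 2.4

Choose $D=C\log k$ so that $D\ge\|W\|+\sigma^2$ on the event of Lemma 5.1. Let $\Lambda_j=\{t:0<\rho(t)\le D/s_j\}$. This set consists of two intervals in $\mathcal I^+$, each of length at most $kD/s_j\le\sigma^6k$. We work on the event of Lemma 5.1 and the events of Lemma 5.2 for $(s,\Lambda)=(s_j,\Lambda_{j+1})$, $0\le j\le R$. Their intersection has probability $1-o(1)$.

**Energies.** Put $\|w\|_s^2=\langle w,(W+\sigma^2+s\rho)w\rangle$. For $b$ supported on $\mathcal I$, let
$$w_s=H_sb,\qquad E_s=\langle b,w_s\rangle,\qquad E_\infty=\langle b,(T+\sigma^2)^{-1}b\rangle .$$
Completing the square gives, for every real $w$,
$$E_s-\big(2\langle b,w\rangle-\|w\|_s^2\big)=\|w-w_s\|_s^2.\tag{5.1}$$
The maximum of $2\langle b,w\rangle-\|w\|_s^2$ over $w$ supported on $\mathcal I$ is $E_\infty$. Hence $E_\infty\le E_s$.

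Outside $\mathcal I^+$ we have $\rho\ge1$. So for $s\ge s_0\ge D$ and every $w$,
$$\|a*(1_{\mathcal I^+}w)\|^2\le2\|a*w\|^2+2D\|w-1_{\mathcal I^+}w\|^2\le2\|w\|_s^2 .$$
By Lemma 5.1(b) and (c),
$$\|1_{\Lambda_j}w\|^2\le C\|w\|_s^2,\qquad E_s\le C\beta_i\log k\ \text{ when }b=b_i.\tag{5.2}$$

**Iteration.** Fix $b=b_i$ and put $e_j=E_{s_j}-E_\infty$. Abbreviate $s=s_j$, $s'=s_{j+1}$, $\Lambda=\Lambda_{j+1}$ and $w'=w_{s'}$. Taking $w=w'$ in (5.1) and using $s'\ge2s$,
$$\|w'-w_s\|_s^2+\tfrac12s'\langle w',\rho w'\rangle\le e_j-e_{j+1}.\tag{5.3}$$
Next apply (5.1) at $s'$ with $w=1_{\mathcal I}w'$. Split $w'-w$ into its part on $\Lambda$, where Lemma 5.1(b) applies, and the remaining part, where $D\le s'\rho$. This gives
$$e_{j+1}\le\|w'-1_{\mathcal I}w'\|_{s'}^2\le C\|1_\Lambda w'\|^2+3s'\langle w',\rho w'\rangle.\tag{5.4}$$
Lemma 5.2(b) gives $\|1_\Lambda w_s\|^2\le2D\sigma^2\beta_i+K/k\le\sigma\beta_i+K/k$. By (5.2),
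$$\|1_\Lambda w'\|^2\le C\|w'-w_s\|_s^2+2(\sigma\beta_i+K/k).$$
Inserting this and (5.3) into (5.4), we obtain
$$e_{j+1}\le C(e_j-e_{j+1})+C(\sigma\beta_i+K/k).$$
Thus $e_{j+1}\le\frac C{C+1}e_j+\sigma\beta_i+K/k$. We iterate $R$ times, using $e_0\le C\beta_i\log k$ and $E_\infty\le\langle b_i,T^{-1}b_i\rangle=d_i$:
$$\langle b_i,H_{s_R}b_i\rangle\le d_i+Ce^{-cR}\beta_i\log k+K/k.\tag{5.5}$$

**Conclusion.** Use Lemma 5.2(a) with $s=s_R$. Applied to the $i$th coordinate vector, it shows that $h_i$ also obeys the bound (5.5). Since $T\succeq\sigma I$, for every $z$ we have
$$\|Az\|^2=\langle b(z),T^{-1}b(z)\rangle\le(1+\sigma)\langle b(z),H_{s_R}b(z)\rangle\le(1+\sigma)\sum_i(h_i+\sigma\beta_i)z_i^2+\frac Kk\|z\|_1^2 .$$
By Lemma 5.1(d) and $\|z\|\le\|z\|_1$, this is at most
$$(1+Ce^{-cR}\log^2k)\sum_id_iz_i^2+\frac Kk\|z\|_1^2 .$$
For large $k$, $Ce^{-cR}\log^2k\le\varepsilon_k$ and $K/k\le\nu_k$. ∎

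## 6 Discussions

**Sample Complexity.** For incoherent kernels and levels $\lambda\gtrsim1/(\theta k)$, the threshold is $\theta k^2/\lambda$ up to logarithms. The lower bound concerns sub-level sets of the empirical objective $\psi$, and is not information-theoretic. At levels below about $\mu+(\theta k)^{-1/2}$, we exhibit only approximate spurious minimizers.

**Global Geometry.** For a generic kernel, the levels left uncovered lie within a factor $k^{o(1)}$ of the smallest possible one. They still include typical points of the sphere, so the question of global geometry raised in [ZKW18] is not settled here.

**Exact Recovery.** As in [ZKW18], the output approximates a shift truncation. We do not analyze a refinement step that would complete it to the full kernel.

# Appendix

Appendix A collects basic estimates. Appendix B proves the main theorem and its corollary, and Appendix C treats the starting point and the lower bound. Appendices D, E and F prove the lemmas of Sections 4 and 5. Appendix G states the classical tools we use.

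## A Basics

Partition $\mathbb Z_m$ into arcs, called *blocks*, of lengths between $n$ and $2n$. Color them with three colors so that adjacent blocks differ. Windows from distinct blocks of the same color are disjoint. For a matrix $U$ with columns $U_t$, let $U_{\mathcal B}$ be the submatrix indexed by the block $\mathcal B$.

**Lemma A.1.** *The following bounds hold.*

*(a) $\langle v,\xi_t\rangle\prec\theta^{-1/2}$ for each fixed unit vector $v$.*

*(b) $\sum_i\omega(t+i)-\theta n\prec\sqrt{\theta k}$. In particular, $N_\omega:=\max_t\theta^{-1}\sum_i\omega(t+i)\prec k$.*

*(c) $\max_{\mathcal B}\|\Xi_{\mathcal B}\|^2\prec k$.*

*(d) If $x$ consists of at most $2n$ consecutive entries of $\xi$ and $\|Q\|\le1$, then $x^TQx-\operatorname{tr}Q\prec\sqrt{k/\theta}$.*

**Proof.** Given $\omega$, the variable in (a) is Gaussian with variance at most $1/\theta$. Part (b) is Rosenthal's inequality.

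For (c), $\Xi_{\mathcal B}$ is a submatrix of a cyclic Hankel matrix of size $3n$, generated by the relevant entries of $\xi$ padded with zeros. The norm of that matrix is the largest modulus of a Fourier coefficient of the generating vector. Each coefficient has variance at most $3n$ and summands $\prec\theta^{-1/2}\le\sqrt k$. Rosenthal's inequality bounds it by $\prec\sqrt k$.

In (d), the diagonal part has variance $O(k/\theta)$ and summands $\prec1/\theta\le\sqrt{k/\theta}$, so Rosenthal's inequality applies again. Decoupling reduces the off-diagonal part $Q^\circ$ to $\langle x,Q^\circ x'\rangle$, with $x'$ an independent copy of $x$. Since $\|Q^\circ\|\le2$, parts (a) and (c) finish the proof. ∎

**Lemma A.2.** *Attach independent random elements to the sites of $\mathbb Z_m$. Let $U_t$ be vectors of dimension at most $m^3$, each depending only on the sites in window $t$. If $\|\mathbb EU_tU_t^T\|\le v$ and $\max_{\mathcal B}\|U_{\mathcal B}\|^2\prec r$, then*
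$$\|UU^T-\mathbb EUU^T\|\prec\sqrt{mvr}+r .$$

**Proof.** We follow [Rud99]. Restrict to the blocks of one color, which are independent, and let $x$ be the $p$th moment norm of the deviation. Symmetrization, the noncommutative Khintchine inequality and Cauchy–Schwarz give
$$x\le C\sqrt p\,\Big(\mathbb E\Big[\max_{\mathcal B}\|U_{\mathcal B}\|^p\,\Big\|\sum_{\mathcal B}U_{\mathcal B}U_{\mathcal B}^T\Big\|^{p/2}\Big]\Big)^{1/p}\le p^C\sqrt{r(mv+x)} .$$
Solve for $x$ and add the three colors. ∎

**Lemma A.3 (Atoms).** *Let $\mathcal K\subset\mathbb R^d$ be convex and symmetric. Let $\|z\|_*=\max_{j\le M}|\langle w_j,z\rangle|$, with $w_j\in\mathbb C^d$ and $M\ge d\ge2$. Assume one of the following:*

- *$\mathcal K$ lies in the unit $\ell^2$ ball and all $\|w_j\|\le1$;*
- *$\mathcal K$ lies in the unit $\ell^1$ ball and all $\|w_j\|_\infty\le1$.*

*Then there are sets $\mathcal D_u\subset2\mathcal K$, for $u=1,2,4,\dots$, with*
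$$\log|\mathcal D_u|\le2u,\qquad\|\delta\|_*\le Cu^{-1/2}\log M\quad(\delta\in\mathcal D_u).$$
*For each $J$, every $z\in\mathcal K$ equals a sum $\sum_{u\le2^J}\delta_u$ with $\delta_u\in\mathcal D_u$, plus a remainder of $\|\cdot\|_*$ norm at most $C2^{-J/2}\log M$.*

**Proof.** By the entropy bounds of Appendix G, $\mathcal K$ contains a $Cu^{-1/2}\log M$-net of size at most $e^u$. Let $\mathcal D_1$ be the first net. For $u>1$, let $\mathcal D_u$ consist of the differences between the net points assigned to the same $z$ at scales $u$ and $u/2$. ∎

We call $\delta\in\mathcal D_u$ an *atom of scale $u$*. In each application, $\|z\|\le\sqrt d\|z\|_*$, and the multilinear maps involved have norms with moments polynomial in $M$. We take $2^J$ to be a large fixed power of $M$. There are then $O(\log M)$ scales, and the remainders are negligible and are omitted.

## B Proof of the Main Theorem and Corollary

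### B.1 Proof of the Main Theorem

By (2.1) and Proposition 4.3, $\Delta\le\varepsilon\lambda/100$ with the required probability. On $\mathcal R_\lambda$, both $f$ and $f_\infty$ are then at least $\lambda-\Delta>0$. In particular, exact local minimizers in $\mathcal R_\lambda$ are also approximate ones.

Apply Lemma 3.1 with $\delta=\varepsilon/100$. The ratio $(f_\infty+4\Delta)/(f_\infty-\nu)$ decreases in $f_\infty$, and $\nu\le\varepsilon\lambda$. Hence
$$3-2\langle\bar q,\mathcal P_{\mathbb S}[a_l]\rangle^2\le\frac{(1+\varepsilon)(1+0.01\varepsilon)(1+0.03\varepsilon)}{1-1.01\varepsilon}\le1+3\varepsilon .$$
For the last step, the fraction is convex in $\varepsilon$, equals $1$ at $0$, and is below $1.7$ at $1/4$. The squared correlation is thus at least $1-3\varepsilon/2\ge(1-\varepsilon)^2$. The lower bound in Lemma 3.1 gives
$$d_l^2\ge d_l\zeta_l^2\ge\frac{1-1.01\varepsilon}{1+\varepsilon}\lambda\ge\frac\lambda2 .\qquad∎$$

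### B.2 Proof of the Corollary

Put $\lambda=1/(10\theta k)$. By Lemma C.1 and Proposition 4.3,
$$f(q_{\rm init})\ge\frac1{9\theta k}-4\|q_{\rm init}-q_0\|-\Delta\ge\lambda .$$
So $\bar q\in\mathcal R_\lambda$. The hypotheses imply $\lambda\ge\nu/\varepsilon$ and (2.1), and Theorem 2.3 gives the first claim.

For a generic kernel, Theorem 2.4 verifies the hypotheses with $\varepsilon=\log^{-4}k$. Use the scaling of Section 5. We have $(YY^T/\theta m)^{1/2}=T^{1/2}B^{-1}$, $T^{1/2}a_l=b_l$, $\|T\|\le C\log k$ and $\|B-I\|\le\varepsilon$. For the appropriate sign,
$$\big\|(YY^T/\theta m)^{1/2}\bar q\pm b_l/\sqrt{d_l}\big\|\le C\sqrt{\varepsilon\log k}.$$
Theorem 2.3 gives $d_l\ge(20k)^{-1/2}$. By Lemma 5.1(c) and (d), it follows that $\|b_l\|^2\ge\beta_l/4\ge cd_l/\log k$. After normalization, the error is at most $C\sqrt\varepsilon\log k=C/\log k$. ∎

## C Initialization

In this appendix, $\tilde O(\cdot)$ hides a fixed power of $L$. The estimates hold on an event of probability at least $1-m^{-10}$. The exponent $C$ in the hypotheses is chosen last, so that it dominates all hidden powers.

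Let $P=A^TA$, an orthogonal projection of rank $k$. Put $u=A\xi_t$, $q_0=u/\|u\|$ and $\zeta_0=A^Tq_0$.

**Lemma C.1.** *If $\theta k\ge L^C$ and $m\ge L^Ck$, then*
$$\|u\|^2=k\big(1+\tilde O((\theta k)^{-1/2})\big),\qquad\|q_{\rm init}-q_0\|=\tilde O(\sqrt{k/m}),$$
$$\|\zeta_0\|_\infty\le\max_l|\langle q_0,\mathcal P_{\mathbb S}[a_l]\rangle|=\tilde O((\theta k)^{-1/2}),\qquad f_\infty(q_0)\ge\frac1{9\theta k}.$$

**Proof.** The first claim is Lemma A.1(d) with $Q=P$. The second follows from $q_{\rm init}=\mathcal P_{\mathbb S}[Bu]$ and Proposition 4.3. The third follows from $d_l\le1$ and Lemma A.1(a), applied to the unit vectors $A^T\mathcal P_{\mathbb S}[a_l]$.

For the last claim, Hölder's inequality gives
$$\|u\|=\langle\xi_t,\zeta_0\rangle\le|\operatorname{supp}\xi_t|^{1/4}\,\|\xi_t\|\,\|\zeta_0\|_4 .$$
By Lemma A.1, $\|u\|^2\ge0.99k$, $\|\xi_t\|^2\le2.01k$ and $|\operatorname{supp}\xi_t|\le2.01\theta k$. ∎

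**Proof of Theorem 2.5.** Set
$$h=\frac{k^2}{\gamma m}\in\Big[\frac{\theta k^2}{3m},\frac{\theta k^2}m\Big],\qquad\tau=\mu^2+\sqrt{\frac km}+\sqrt{\frac m{\theta^2k^3}} .$$
The hypotheses give $\tau\le3L^{-C/2}$ and $\theta k\ge L^C$. Moreover,
$$(\theta k)^{-1/2}\le\tau,\qquad\sqrt{k/m}\le3\tau h,\qquad(\theta k)^{-1}\le3\tau^2h .$$
Proposition 4.3 gives $\Delta=\tilde O(h)$, so $F$ has norm $\tilde O(1+h)$.

Let $F_0$ be the four-linear form of $\gamma^{-1}(\|\Xi^TA^Tq\|_4^4/m-3\|q\|^4)$, which is $f$ with $B$ replaced by $I$. By Lemma 4.1, it also has norm $\tilde O(1+h)$. Replacing $B$ by $I$ and $q_{\rm init}$ by $q_0$ therefore changes the matrix $F(q_{\rm init},q_{\rm init},\cdot,\cdot)$ by $\tilde O((1+h)\sqrt{k/m})=\tilde O(\tau h)$. The resulting matrix is
$$F_0(q_0,q_0,\cdot,\cdot)=\frac1{\gamma m}\sum_{t'}\langle\xi_{t'},\zeta_0\rangle^2A\xi_{t'}\xi_{t'}^TA^T-\frac1\gamma(I+2q_0q_0^T).$$
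We split the sum according to the cyclic distance from $t'$ to $t$.

*The term $t'=t$* equals $\|u\|^4q_0q_0^T/(\gamma m)=h(1+\tilde O(\tau))q_0q_0^T$.

*Terms with $0<|t'-t|<n$.* The quadratic form $\langle\xi_{t'},P\xi_t\rangle$ has mean at most $n\mu$ in absolute value. Lemma A.1(d) gives $\langle\xi_{t'},\zeta_0\rangle^2=\tilde O(\mu^2k+1/\theta)$. By Lemma A.1(c), these terms contribute $\tilde O(h(\mu^2+1/(\theta k)))=\tilde O(\tau h)$.

*Terms with $|t'-t|\ge n$.* These windows are independent of $\xi_t$. Condition on $\xi_t$, and set $U_{t'}=\langle\xi_{t'},\zeta_0\rangle\xi_{t'}$ for these indices and $U_{t'}=0$ otherwise. For the former,
$$\mathbb EU_{t'}U_{t'}^T=I+2\zeta_0\zeta_0^T+\gamma\operatorname{diag}(\zeta_0^{\circ2}).$$
Lemma A.2 with $v=C/\theta$ and $r=k/\theta$ bounds the normalized fluctuation by $\tilde O(\sqrt{k/m})$. The mean cancels $\gamma^{-1}(I+2q_0q_0^T)$ up to $O(k/(\gamma m)+\|\zeta_0\|_\infty^2)$. Both errors are $\tilde O(\tau h)$.

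Altogether, at $q=q_{\rm init}$,
$$\|F(q,q,\cdot,\cdot)-hqq^T\|=\tilde O(\tau h).\tag{C.1}$$
By the formulas in the proof of Lemma 3.1, $f(q)\ge h/2$, $\|\operatorname{grad}f(q)\|=\tilde O(\tau h)$ and $\operatorname{Hess}f(q)\preceq0$. By Lemma C.1, the correlation of $q$ with each normalized column is $\tilde O(\tau)$. This proves (i).

Now assume the hypothesis of (ii). For unit $v\perp q$,
$$|F(q,v,v,v)|\le\|A^Tq\|_\infty+\Delta=\tilde O(h),\qquad f(v)\le1+\tilde O(h).$$
Expanding the quartic and using (C.1), we get for $0\le r\le1$ and an absolute constant $C_1$,
$$f\big(\sqrt{1-r^2}\,q+rv\big)-f(q)\le-\tfrac12hr^2+L^{C_1}h(\tau r+r^3)+r^4 .$$
Take $r=10L^{C_1}\tau$. The hypothesis gives
$$\tau^2\le3\Big(\mu^4+\frac{3h}{\theta k}+\frac1{\theta kh}\Big)=O(hL^{-C}).$$
For large $C$ we thus have $L^{C_1}r\le1/10$ and $r^2\le h/10$, so the difference above is negative. The maximum of $f$ over the spherical cap with parameter $r$ is attained in its interior. This point is a local minimizer of $\psi$. It has value at least $f(q)$ and lies within $2r$ of $q$, so it satisfies (2.2). ∎

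## D Preconditioning

We prove Lemma 4.2. The first-order version of this estimate is due to Mathias [Mat97].

Let $S=T^{1/2}$ and $E=A(\Xi\Xi^T/m-I)A^T$, so that $\|E\|\le\delta$. For $0\le t\le1$, define
$$R_t=(S(I+tE)S)^{1/2},\qquad B_t=R_t^{-1}S .$$
Then $B_0=I$, $B_1=B$ and $B_t^TB_t=(I+tE)^{-1}$. In particular, $\|B_t\|^2\le2$.

Differentiating $R_t^2$ gives $R_t\dot R_t+\dot R_tR_t=R_tE'R_t$, where $E'=B_tEB_t^T$ has norm at most $2\delta$. In an eigenbasis of $R_t$, with eigenvalues $r_1\le\dots\le r_k$,
$$(R_t^{-1}\dot R_t)_{ij}=\frac{r_j}{r_i+r_j}E'_{ij}.$$
Let $Z_{ij}=\min(r_i,r_j)/(r_i+r_j)$. This is the entrywise product of two positive semidefinite matrices, and its diagonal is $1/2$. So entrywise multiplication by $Z$ has norm at most $1/2$.

The factor $r_j/(r_i+r_j)$ equals $Z_{ij}$ for $j\le i$, and $1-Z_{ij}$ for $j>i$. The bound on triangular truncation gives $\|R_t^{-1}\dot R_t\|\le C\delta\log k$. Since $\dot B_t=-R_t^{-1}\dot R_tB_t$, integrating over $t$ finishes the proof. ∎

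## E Concentration for the Fourth Moment (Lemma 4.1)

Let $\xi^j=\omega g^j/\sqrt\theta$ for $j=1,\dots,4$, with a common mask $\omega$ and independent Gaussian vectors $g^j$. For $\zeta^j$ in the unit ball, write $\eta^j_t=\langle\xi^j_t,\zeta^j\rangle$. All bounds below are uniform over the $\zeta^j$.

**Step 1: Two operator bounds.** Let $c_t$ be either $\omega(t+i)/\theta$ or $\xi^3(t+i)\xi^4(t+i)$. Apply Lemma A.2 to $U_t=(\theta c_t\xi^1_t,\xi^2_t)$, with $v=1$ and $r=k$. The off-diagonal block of $UU^T$ has mean zero, so
$$\max_i\Big\|\sum_tc_t\,\xi^1_t(\xi^2_t)^T\Big\|\prec\frac{\sqrt{mk}}\theta.\tag{E.1}$$

We also claim that there is $\Gamma\prec1$ such that, for all $E\subset\mathbb Z_m$ and all $j$,
$$\sum_{t\in E}(\eta^j_t)^2\le\Gamma\,(k+|E|/\theta).\tag{E.2}$$
For dyadic $r\in[m^{-1/2},1]$, apply Lemma A.3 to $\{z\in\mathbb R^m:\|z\|_1\le1,\ \|z\|\le r\}$ with $\|z\|_*=\|\hat z\|_\infty$. Let $\delta$ be an atom of scale $u$. Given $\omega$, the variable $\|\Xi\delta\|$ has mean at most $2r\sqrt{N_\omega}$. As a function of $g$, it has Lipschitz constant at most $\theta^{-1/2}\|\hat\delta\|_\infty\le CL/\sqrt{\theta u}$. Gaussian concentration gives
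$$\max_{\delta\in\mathcal D_u}\|\Xi\delta\|\prec r\sqrt k+\theta^{-1/2}.$$
Summing over scales and choosing $r$ within a factor two of $\|z\|/\|z\|_1$, we obtain
$$\sup_{z\ne0}\frac{\|\Xi z\|}{\sqrt k\|z\|+\theta^{-1/2}\|z\|_1}\prec1 .$$
Taking $z$ supported on $E$ gives (E.2) by duality.

**Step 2: Decoupling.** Put $\eta_t=\langle\xi_t,\zeta\rangle$, $\Phi(\zeta)=\sum_t\eta_t^4$ and $v_t=\theta^{-1}\sum_i\zeta_i^2\omega(t+i)$. Then
$$\mathbb E_g\Phi(\zeta)=3\sum_tv_t^2=\frac3{\theta^2}\sum_{i,j}\zeta_i^2\zeta_j^2\sum_t\omega(t+i)\omega(t+j).$$
Each inner sum splits into at most three sums of independent Bernoulli variables with parameter at most $\theta$. It therefore deviates from its mean by $\prec\sqrt{\theta m}$. Hence
$$\sup_\zeta|\mathbb E_g\Phi-\mathbb E\Phi|\prec\theta^{-3/2}\sqrt m\le\sqrt{mk}/\theta .$$

To bound $\sup_\zeta|\Phi-\mathbb E_g\Phi|$, apply Pisier's inequality in $g$ three times, with all $\zeta^j=\zeta$ and the other variables fixed.

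1. The first application replaces $\Phi-\mathbb E_g\Phi$ by $4\sum_t(\eta_t)^3\eta^1_t$, which has mean zero in $g$.
2. The second gives $12\sum_t(\eta_t)^2\eta^1_t\eta^2_t$. Its mean in $g$ is $12\sum_tv_t\eta^1_t\eta^2_t$, which is $\prec\sqrt{mk}/\theta$ by (E.1).
3. The third replaces the centered part by $24\sum_t\eta_t\eta^1_t\eta^2_t\eta^3_t$.

Renaming $g$ as $g^4$, it remains to prove
$$\sup_{\zeta^1,\dots,\zeta^4}\Big|\sum_t\eta^1_t\eta^2_t\eta^3_t\eta^4_t\Big|\prec k^2+\frac{\sqrt{mk}}\theta.\tag{E.3}$$

**Step 3: Removing diagonals.** Write $\eta^3_t\eta^4_t=D^{34}_t+O^{34}_t$, where
$$D^{34}_t=\sum_i\zeta^3_i\zeta^4_i\,\xi^3(t+i)\xi^4(t+i).$$
Define $D^{12}$ and $O^{12}$ in the same way. Since $\sum_i|\zeta^3_i\zeta^4_i|\le1$, we have $\|D^{34}\|_\infty\prec1/\theta$, and (E.1) gives
$$\Big|\sum_t\eta^1_t\eta^2_tD^{34}_t\Big|+\Big|\sum_tD^{12}_t\eta^3_t\eta^4_t\Big|+\Big|\sum_tD^{12}_tD^{34}_t\Big|\prec\frac{\sqrt{mk}}\theta.\tag{E.4}$$
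For the last sum we used the diagonal entries of the matrices in (E.1).

Let $U^{34}_t$ be $\xi^3_t\otimes\xi^4_t$ with its diagonal coordinates set to zero, so that $O^{34}_t=\langle U^{34}_t,\zeta^3\otimes\zeta^4\rangle$. Its covariance is at most $I$. Its blocks have squared norm at most $\|\Xi^3_{\mathcal B}\otimes\Xi^4_{\mathcal B}\|^2\prec k^2$. It is uncorrelated with $U^{12}_t$. Lemma A.2 for $(U^{12}_t,U^{34}_t)$ gives
$$\|O^{34}\|\prec\sqrt m+k,\qquad\Big|\sum_tO^{12}_tO^{34}_t\Big|\prec k\sqrt m+k^2.\tag{E.5}$$
If $\theta\le k^{-1/2}$, then $k\sqrt m\le\sqrt{mk}/\theta$, and (E.4) and (E.5) prove (E.3).

**Step 4: The case $\theta>k^{-1/2}$.** We first show that
$$\sup\Big\{\Big|\sum_tz_t\eta^2_tO^{34}_t\Big|:\|z\|_\infty\le1,\ \|z\|^2\le1/\theta\Big\}\prec k^{3/2}+\frac{\sqrt m}\theta.\tag{E.6}$$
Let $E=\{t:(\eta^2_t)^2>2\Gamma/\theta\}$. By (E.2), $|E|\le\theta k$, and hence $\|1_E\eta^j\|^2\le2\Gamma k$ for every $j$. Therefore
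$$\|1_EO^{34}\|\le\|1_E\eta^3\|\|1_E\eta^4\|+\sqrt{|E|}\,\|D^{34}\|_\infty\prec k .$$
The indices in $E$ thus contribute $\prec k^{3/2}$. By (E.5), the others contribute at most
$$\sqrt{2\Gamma/\theta}\,\|z\|\|O^{34}\|\prec(\sqrt m+k)/\theta .$$
Since $k/\theta\le k^{3/2}$, this proves (E.6).

Now apply Lemma A.3 to the unit ball of $\mathbb R^n$ with $\|\zeta\|_*=\max\{\|\zeta\|_\infty,n^{-1/2}\|\hat\zeta\|_\infty\}$, the transform being taken on $\mathbb Z_m$. Expand the four arguments of (E.3) into atoms. There are $O(L^4)$ choices of scales, so it suffices to treat one. By symmetry, assume the first argument $\delta$ has the largest scale $u$. There are at most $e^{8u}$ quadruples of atoms.

By (E.4), we may replace $\eta^3\eta^4$ by $O^{34}$. Given $\omega,g^2,g^3,g^4$, the sum $\sum_t\eta^1_t\eta^2_tO^{34}_t$ is a centered Gaussian variable. Its standard deviation is
$$\sup_{\|x\|\le1}\sum_tz_t\eta^2_tO^{34}_t,\qquad z_t=\theta^{-1/2}\sum_i\delta_i\,\omega(t+i)x(t+i).$$
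These vectors $z$ satisfy
$$\|z\|_\infty\le\|\delta\|_\infty\sqrt{N_\omega}\prec\sqrt{k/u},\qquad\|z\|\le\theta^{-1/2}\|\hat\delta\|_\infty\le CL\sqrt{k/(\theta u)} .$$
By (E.6), the largest standard deviation is $\prec\sqrt{k/u}\,(k^{3/2}+\sqrt m/\theta)$. Taking the maximum of $e^{8u}$ Gaussian variables costs a factor $C\sqrt{u+p}$ in the $p$th moment norm. This proves (E.3). ∎

## F Estimates for a Random Kernel

### F.1 Proof of Lemma 5.1

In this subsection, integrals are over the unit circle with normalized measure. Gaussian tail bounds on a grid of $Ck$ points show that, with probability $1-o(1)$,
$$\sup|\hat a|^2\le C\log k,\qquad\sup|\hat b_i|^2\le C\beta_i\log k\quad\text{for all }i.\tag{F.1}$$
The first inequality in (d) is the lower tail bound for a chi-square variable. The second follows from $d_i\ge\|b_i\|^2/\|T\|$.

**Reduction to a Christoffel function.** Let $G$ be the matrix of the form $\|a*w\|^2$ on sequences supported on $\{-k,\dots,3k-1\}\subset\mathbb Z$. With $v_\varphi=(e^{\mathrm it\varphi})_t$, put
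$$M(\varphi)=\frac1kv_\varphi^*G^{-1}v_\varphi=\sup_w\frac{|\hat w(\varphi)|^2}{k\|a*w\|^2},$$
where $w$ may be complex. Let $S$ be the shift. If $b$ and $w$ are supported on $\mathcal I^+$ and $0\le j<k$, then
$$\langle b,w\rangle^2=\langle S^jb,S^jw\rangle^2\le\|a*w\|^2\,\langle S^jb,G^{-1}S^jb\rangle .$$
Extend $G^{-1}$ by zero. By Parseval's identity, the sum of the last factor over all $j\in\mathbb Z$ is $k\int M|\hat b|^2$. Averaging over $0\le j<k$ gives
$$\langle b,w\rangle^2\le\|a*w\|^2\int M|\hat b|^2.\tag{F.2}$$

**Moments of $M$.** We claim that, for every $\varphi$,
$$(\mathbb EM(\varphi)^p)^{1/p}\le e^{Cp}\qquad(1\le p\le\sqrt{\log k}).\tag{F.3}$$
View $a$ and a translate of $w$ as polynomials, and let $z_0=e^{-\mathrm i\varphi}$. Choose $r=\lceil12p\rceil$ distinct $k$th roots of unity $z_1,\dots,z_r$ within $C_1r/k$ of $z_0$, all strictly on the same side of the real axis. The values $a(z_j)$ are independent standard complex Gaussians. So $V=\max_j|a(z_j)|$ satisfies $\mathbb P(V\le x)\le x^{2r}$, and hence $\mathbb EV^{-12p}\le2$.

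Let $\operatorname{av}$ denote the average over the circle with center $z_0$ and radius $2C_1r/k$. On this circle,
$$|a(z)w(z)|\le\sqrt{5k}\,e^{Cr}\|a*w\|,\qquad\mathbb E|a(z)|^2\le e^{Cr}.$$
The Poisson kernel at each $z_j$ lies in $[1/3,3]$. By subharmonicity,
$$\log|w(z_0)|\le\operatorname{av}\log|aw|+\operatorname{av}\log^-|a|,\qquad\log V\le3\operatorname{av}\log^+|a|-\tfrac13\operatorname{av}\log^-|a| .$$
With Jensen's inequality, these give
$$M(\varphi)\le e^{Cr}(1+\operatorname{av}|a|)^{18}V^{-6}.$$
Cauchy–Schwarz and Gaussian moment bounds now give (F.3).

The function $M$ is a trigonometric polynomial of degree less than $4k$, so its supremum is at most twice its maximum on a grid of $Ck$ points. Markov's inequality with $p=\sqrt{\log k}$ gives $\sup M\le1/\sigma$ with probability $1-o(1)$. Taking $b=w$ in (F.2) proves (a). The same argument, with both intervals longer by $k$, gives $G\succeq\sigma I$ with probability $1-o(1)$.

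**Local averages.** Divide the circle into $\ell=\lfloor\sigma^6k\rfloor$ equal arcs $\Omega$. We claim that, with probability $1-o(1)$,
$$\ell\int_\Omega(M+|\hat a|^2)\le C\qquad\text{for all }\Omega.\tag{F.4}$$
Write $\int_\Omega M=k^{-1}\operatorname{tr}(G^{-1}Q)$ with $Q=\int_\Omega v_\varphi v_\varphi^*$. Since $0\preceq Q\preceq I$, we have $\|Q\|_F^2\le\operatorname{tr}Q=4k/\ell$.

For two kernels $a,a'$ that satisfy (F.1) and $G\succeq\sigma I$,
$$\|G^{-1}-G'^{-1}\|_F\le\sigma^{-2}\|G-G'\|_F\le C\sigma^{-2}\sqrt{k\log k}\,\|a-a'\| .$$
On this set of kernels, $\ell\int_\Omega M$ is therefore a $C\sigma\sqrt{\log k}$-Lipschitz function of the standard Gaussian vector $\sqrt k\,a$. Extend it to all kernels with the same constant. By (F.3) with $p=1$, the extension has median at most $C$. It exceeds its median by $1$ with probability at most $k^{-3}$.

Similarly, $(\ell\int_\Omega|\hat a|^2)^{1/2}$ has mean at most $1$ and is $\sqrt{\ell/k}$-Lipschitz. A union bound proves (F.4).

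If $b$ is supported on an interval of length at most $\ell$, the large sieve inequality and (F.4) give
$$\int(M+|\hat a|^2)|\hat b|^2\le\frac C\ell\sum_\Omega\max_\Omega|\hat b|^2\le C\|b\|^2 .$$
Taking $b=1_Jw$ and using (F.2) proves (b). Finally, (F.4) gives $\int M\le C$, so (F.1) and (F.2) prove (c). ∎

### F.2 Proof of Lemma 5.2

Write $H=H_s$. Fourier transforms are now on $\mathbb Z_N$. Let $\Pi$ be the projection onto the frequencies $1,\dots,2k$. All fixed moments of $\|\hat a\|_\infty/\sqrt{\log k}$ are bounded. The convex symmetric set $\mathcal C=\{a:\|\hat a\|_\infty\le\log k\}$ has a complement of probability smaller than any power of $1/k$.

**Step 1: Locality in frequency.** This step holds for every real or complex kernel. The shift $S$ commutes with $W$, so $[S,H]=-sH[S,\rho]H$ has norm at most $s\sigma^{-4}/k$. In the Fourier basis, each row of $H$ therefore satisfies
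$$\sum_{j'}|H_{jj'}|^2\le\sigma^{-4},\qquad\sum_{j'}|j-j'|^2|H_{jj'}|^2\le Cs^2\sigma^{-8},$$
where $|j-j'|$ is the cyclic distance. By Cauchy–Schwarz,
$$\sum_{|j-j'|\ge r}|H_{jj'}|\le Cs\sigma^{-4}r^{-1/2}.$$
We use this in two ways. First, split each row at $r=s$. Second, take $r$ to be the distance from $j$ to the other side of the cut defining $\Pi$, and sum the squares over $j$. The results are
$$\|\widehat{Hv}\|_\infty\le C\sqrt s\,\sigma^{-4}\|\hat v\|_\infty,\qquad\|[\Pi,H]v\|\le Kk^{-1/2}\|\hat v\|_\infty.\tag{F.5}$$
Multiplication by $1_{\mathcal I}$ increases $\|\hat v\|_\infty$ by at most the Lebesgue constant $C\log k$. Hence
$$\|\widehat{b(z)}\|_\infty+\|\widehat{Hb(z)}\|_\infty\le K\|\hat a\|_\infty\|\hat z\|_\infty.\tag{F.6}$$

A dot denotes the derivative in $a$ along a direction $a'$. We have
$$\dot b(z)=1_{\mathcal I}(a'*z),\qquad\dot H=-H\dot WH,\qquad\|\dot Wv\|\le2\|\hat a\|_\infty\|a'\|\|\hat v\|_\infty.\tag{F.7}$$
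In particular, $a\mapsto Hb(z)$ is odd and is $K\|\hat z\|_\infty$-Lipschitz on $\mathcal C$.

**Step 2: The means are nearly diagonal.** Write $a=1_{\mathcal I}\chi$, where $\chi$ is real Gaussian white noise on $\mathbb Z_N$ with variance $1/k$. Let $\chi^c$ be circular complex Gaussian white noise with the same variance, coupled so that $\Pi\chi^c=\Pi\chi$. Put $\alpha=1_{\mathcal I}\chi^c$. Subscripts $a$ and $\alpha$ indicate which kernel is used.

The law of $\alpha$ is invariant under $\alpha(t)\mapsto e^{2\pi\mathrm it/N}\alpha(t)$. This map multiplies the off-diagonal entries of $H_\alpha$, and those of the form $z\mapsto\langle b_\alpha(z),H_\alpha b_\alpha(z)\rangle$, by phases different from $1$. So both have diagonal means. Define $h_i$ by
$$\mathbb E\langle b_\alpha(z),H_\alpha b_\alpha(z)\rangle=\sum_ih_iz_i^2 .$$

Fix a real $z$ with $\|z\|_1=1$. Let $(b_a,b_\alpha)$ be either $(b_a(z),b_\alpha(z))$ or the same coordinate vector twice. The entries of $\Pi$ satisfy $|\Pi_{tt'}|\le1/|t-t'|$, so $\|[\Pi,1_{\mathcal I}]\|_F^2\le C\log k$. Since $\Pi$ commutes with convolutions and annihilates $\chi-\chi^c$, the Gaussian vectors $\Pi(a-\alpha)$ and $\Pi(b_a-b_\alpha)$ have expected squared norm at most $Ck^{-1}\log k$.

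By the resolvent identity,
$$H_ab_a-H_\alpha b_\alpha=H_av,\qquad v=b_a-b_\alpha-(W_a-W_\alpha)H_\alpha b_\alpha .$$
Here
$$\|\Pi v\|\le\|\Pi(b_a-b_\alpha)\|+(\|\hat a\|_\infty+\|\hat\alpha\|_\infty)\,\|\Pi(a-\alpha)\|\,\|\widehat{H_\alpha b_\alpha}\|_\infty .$$
Writing $\Pi H_av=H_a\Pi v+[\Pi,H_a]v$ and using (F.5) and (F.6), we get
$$\mathbb E\|\Pi(H_ab_a-H_\alpha b_\alpha)\|^2\le K/k.\tag{F.8}$$

Both models are invariant in law under complex conjugation. In each of them, the negative frequencies contribute to $\mathbb E\langle b,Hb\rangle$ and to $\mathbb EHb$ the conjugate of what the positive frequencies contribute. The zero frequency component of a vector $v$ has norm at most $N^{-1/2}\|\hat v\|_\infty$. Thus (F.8) and Cauchy–Schwarz give
$$\Big|\mathbb E\langle b(z),Hb(z)\rangle-\sum_ih_iz_i^2\Big|\le\frac K{\sqrt k}\|z\|_1\|z\|_\beta,\tag{F.9}$$
and, for the entries of $H$ in the standard basis,
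$$\sum_{t\ne t'}|\mathbb EH_{tt'}|^2\le K/k\qquad\text{for each }t'.\tag{F.10}$$

**Step 3: Proof of (a).** Let $Q(z)=\langle b(z),Hb(z)\rangle$. For dyadic $r\in[k^{-1/2},1]$, let $\mathcal K_r=\{z:\|z\|_1\le1,\ \|z\|_\beta\le r\}$. We claim that
$$\mathbb E\sup_{\mathcal K_r}|Q-\mathbb EQ|\le Kr/\sqrt k.\tag{F.11}$$

Take atoms for $\mathcal K_r$ with $\|z\|_*=\|\hat z\|_\infty$. For an atom $\delta$ of scale $u$, the variable $\|b(\delta)\|$ has mean at most $2r$ and is $C\log k/\sqrt{uk}$-Lipschitz in $\sqrt k\,a$. So the maximum $X$ of $\|b(\delta)\|$ over all atoms satisfies $\mathbb EX^2\le Kr^2$.

Let $a'$ be an independent copy of $a$, and let $X'$ be the corresponding copy of $X$. By Pisier's inequality, it suffices to bound the expected supremum of the absolute value of
$$2\langle\dot b(z),Hb(z)\rangle-\langle Hb(z),\dot WHb(z)\rangle .$$
Expand into pairs of atoms $(\delta,\delta')$, and fix their scales. If $u$ is the larger scale, there are at most $e^{4u}$ pairs. We distinguish two cases.

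*The atom $\delta$ has scale $u$.* Given $a$, both $\langle\dot b(\delta),Hb(\delta')\rangle$ and $\langle Hb(\delta),\dot WHb(\delta')\rangle$ are centered Gaussian variables. By (F.6) and (F.7), their standard deviations are at most $K(1+\|\hat a\|_\infty^2)X/\sqrt{uk}$. The second expression is symmetric in $\delta,\delta'$, so it needs no further case.

*The atom $\delta'$ has scale $u$.* Now condition on $a'$. This exchange of roles follows [KMR14]. The function $a\mapsto\langle\dot b(\delta),Hb(\delta')\rangle$ is odd and is $KX'/\sqrt u$-Lipschitz on $\mathcal C$. Its composition with the nearest point projection onto $\mathcal C$ is odd and Lipschitz everywhere. That composition is therefore centered and subgaussian with parameter $KX'/\sqrt{uk}$. The event $a\notin\mathcal C$ contributes negligibly, by Cauchy–Schwarz.

In both cases the maximum over pairs costs a factor $C\sqrt u$. Summing over the $O(\log^2k)$ pairs of scales proves (F.11).

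Apply Markov's inequality and a union bound over $r$, and then add (F.9). With probability at least $1-1/(2\log k)$, for all $z$,
$$\Big|Q(z)-\sum_ih_iz_i^2\Big|\le\frac K{\sqrt k}\|z\|_1\Big(\|z\|_\beta+\frac{\|z\|_1}{\sqrt k}\Big)\le\sigma\|z\|_\beta^2+\frac Kk\|z\|_1^2 .$$

**Step 4: Proof of (b).** Let $\mathcal I_i\subset\mathcal I$ be the support of $b_i$, so that $|\mathcal I_i|=k\beta_i$. The entry $(Hb_i)(t)$ is odd in $a$, so it has mean zero. The Gaussian Poincaré inequality, with (F.5) and (F.7), gives
$$\mathbb E(Hb_i)(t)^2\le\frac2k\sum_{t'\in\mathcal I_i}\mathbb EH_{tt'}^2+\frac{Cs\sigma^{-12}\log k}k\,\beta_i,\qquad\operatorname{Var}H_{tt'}\le\frac{Cs\sigma^{-12}\log k}k .$$
Sum over $t\in\Lambda$. Since $\Lambda$ is disjoint from $\mathcal I_i$, (F.10) controls the means $\mathbb EH_{tt'}$. We obtain
$$\mathbb E\|1_\Lambda Hb_i\|^2\le Cs\sigma^{-12}\log k\,\frac{|\Lambda|\beta_i}k+\frac Kk .$$
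The function $a\mapsto\|1_\Lambda Hb_i\|$ is $K$-Lipschitz on $\mathcal C$. By Gaussian concentration of a Lipschitz extension around its median, it is at most $2(\mathbb E\|1_\Lambda Hb_i\|^2)^{1/2}+K/\sqrt k$ with probability at least $1-k^{-3}$. Square this bound, use $C\log k\le1/\sigma$, and take a union bound over $i$. ∎

## G Tools

**Banach's theorem** [Ban38]. A symmetric multilinear form on a real Euclidean space has the same supremum norm over tuples of unit vectors as over constant tuples $(q,\dots,q)$ with $\|q\|=1$.

**Pisier's inequality** [Pis86]. Let $g,g'$ be independent standard Gaussian vectors. Let $\Phi$ be a smooth map into a finite-dimensional normed space, with $\Phi$ and $D\Phi$ of polynomial growth. For $p\ge1$,
$$\mathbb E\|\Phi(g)-\mathbb E\Phi(g)\|^p\le(\pi/2)^p\,\mathbb E\|D\Phi(g)[g']\|^p .$$

**Gaussian concentration and Poincaré inequality** (see [LT91]). A $1$-Lipschitz function of $g$ deviates from its mean or median by more than $t$ with probability at most $2e^{-t^2/2}$. For smooth real $\Phi$, $\operatorname{Var}\Phi(g)\le\mathbb E\|\nabla\Phi(g)\|^2$.

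**Rosenthal's inequality and decoupling.** For independent centered $X_i$ and $p\ge2$,
$$\Big(\mathbb E\Big|\sum_iX_i\Big|^p\Big)^{1/p}\le Cp\Big[\Big(\sum_i\mathbb E|X_i|^2\Big)^{1/2}+\Big(\mathbb E\max_i|X_i|^p\Big)^{1/p}\Big].$$
If $Q$ has zero diagonal and $X'$ is an independent copy of $X=(X_i)$, then $\mathbb E|X^TQX|^p\le4^p\,\mathbb E|X^TQX'|^p$.

**Noncommutative Khintchine inequality** (see [Rud99]). For symmetric $d\times d$ matrices $Q_j$, independent signs $\epsilon_j$, and $p\ge2$,
$$\Big(\mathbb E\Big\|\sum_j\epsilon_jQ_j\Big\|^p\Big)^{1/p}\le C\sqrt{p+\log d}\;\Big\|\sum_jQ_j^2\Big\|^{1/2}.$$

**Entropy bounds.** In either setting of Lemma A.3, $\mathcal K$ is covered by at most $\exp(Ct^{-2}\log^2M)$ balls of $\|\cdot\|_*$ radius $t$. This is the dual Sudakov inequality [LT91] for the $\ell^2$ ball, and Maurey's bound [Car85] for the $\ell^1$ ball.

**Entrywise multipliers.** On $k\times k$ matrices with the operator norm, triangular truncation has norm at most $C\log k$ [KP70]. By Schur's theorem, entrywise multiplication by a positive semidefinite matrix has norm equal to its largest diagonal entry.

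**Large sieve inequality.** If $b$ is supported on $\ell$ consecutive integers and the circle is divided into $\ell$ equal arcs $\Omega$, then $\sum_\Omega\max_\Omega|\hat b|^2\le C\ell\|b\|^2$.
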